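# Instance-Optimal Semi-Supervised Generative Learning via Critic Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much unpaired responses can help in generative learning, for every response distribution and with no assumption on how the predictor depends on the response. Given $n$ pairs and $N$ unpaired responses, the local minimax 1-Wasserstein risk for the joint distribution at a response law $Q$ is $\delta_{n+N}(Q)+\rho_n(Q)$, up to universal constants and a factor $\log^5 n$. The first term is the error of the empirical distribution of all responses. The second is an explicit function of the packing numbers of the predictor space and the $L^2(Q)$ entropy of large-margin classifiers. A single two-step procedure attains this risk without knowing $Q$. It selects a class of critics from responses alone and then matches joint distributions against that class. The key step is a boosting argument that reduces an arbitrary predictor space to binary classification. Two consequences follow. If the responses have finite Minkowski dimension, unpaired data improve this risk by at most a polylogarithmic factor. If they are high-dimensional but satisfy concentration of measure given a latent code, unpaired data can reduce the number of pairs from exponential in the ambient dimension to independent of it.

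## 1 Introduction

Conditional generative models are trained on pairs $(X,Y)$, such as captions with images. Responses $Y$ on their own are usually far cheaper than pairs, so it is natural to ask how many pairs they can replace.

Chong and Feng (2026) study this question through Latent Space Distribution Matching (LSDM). LSDM learns an autoencoder from all responses and then matches joint distributions in 1-Wasserstein distance on the pairs. Their error bound splits into a reconstruction term governed by $n+N$ and a matching term governed by $n$. It requires an exact smooth autoencoder and a smooth latent generator, and it has no accompanying lower bound. They identify the mechanism by which unpaired data help as an open question, and they propose low-dimensional geometry as an explanation.

We show that a split of this form holds for every response distribution, and we identify both terms up to logarithmic factors. We leave the dependence between $X$ and $Y$ unrestricted, as is appropriate when pre-training must serve tasks that are not known in advance.

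It may seem that responses alone cannot help under arbitrary dependence, since they say nothing about the labels. However, generation error is measured by Lipschitz critics, and a Lipschitz critic respects the geometry of the responses whether or not the labels do. Unpaired data reveal which critics are nearly equal under $Q$. Pairs are needed only to evaluate those that remain distinct.

### 1.1 Related Work

Su et al. (2026) analyze semi-supervised diffusion under a shared density model and a task-alignment condition. Liu et al. (2026) use a low-dimensional sufficient representation. Supervised minimax rates over smoothness classes are given by Tang and Yang (2025) and Park et al. (2026). All of these concern structured model classes. Feldman et al. (2024) study instance-optimal Wasserstein estimation from a single sample under privacy constraints.

In classification, learning with a known marginal is governed by metric entropy (Benedek and Itai, 1991). The value of knowing the marginal was examined by Ben-David et al. (2008) and Golovnev et al. (2019).

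The closest earlier result is that of Hu et al. (2022). For binary labels, a known marginal and an arbitrary class of distinguishers, they characterize the sample complexity by metric entropy, up to a factor polynomial in the inverse accuracy. The idea of covering the critics rather than the generators comes from their work. A polynomial factor leaves nonparametric rates undetermined, however, and the binary case does not control larger predictor spaces (see Section 3.1).

Measuring a space through its Lipschitz functions, compared in probability, is the viewpoint of Gromov (1999). The reading of an inverse Lipschitz constant as a margin follows von Luxburg and Bousquet (2004). Other borrowed techniques are credited where they are used.

### 1.2 Contributions

Our contributions are threefold.

1. We characterize the local minimax risk for every compact predictor space, every response distribution and all $n\ge2$, $N\ge0$ (Theorem 3.2). The constants are universal, and one estimator attains the bound for all $Q$. It also accepts any pre-trained generator and tolerates distribution shift (Corollary 1).
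2. We show that low intrinsic dimension cannot by itself make unpaired responses useful beyond logarithmic factors (Theorem 3.3).
3. We show that concentration of measure can make them exponentially useful. The latent code need only predict each critic, and it may fail to reconstruct the response (Theorem 3.4 and Corollary 2).

Section 2 presents the procedure, Section 3 the theory and Section 4 the limitations. All proofs are in the supplementary material.

### 1.3 Notations

The spaces $\mathcal X$ and $\mathcal Y$ are compact metric spaces, scaled so that $\operatorname{diam}\mathcal X=1$ and $\operatorname{diam}\mathcal Y\le1$. Their product carries the sum metric. We write $d$ for each metric and set $d(y,\emptyset)=\infty$. We write $Pf=\int f\,dP$, and $P_Y$ is the response marginal of $P$.

Let $\mathcal F$ be the class of 1-Lipschitz functions $\mathcal X\times\mathcal Y\to[-1,1]$. By Kantorovich–Rubinstein duality, $W_1(P,P')=\sup_{f\in\mathcal F}(P-P')f$. We put
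$$|f|_*(y)=\sup_{x\in\mathcal X}|f(x,y)|.$$
Let $M(t)$ be the largest size of a subset of $\mathcal X$ with pairwise distances at least $t$. The letters $c,C$ denote positive universal constants unless stated otherwise.

## 2 Semi-supervised Generative Learning

We observe independent samples
$$\{(X_i,Y_i)\}_{i=1}^n\overset{\rm iid}{\sim}P,\qquad\{Y_i\}_{i=n+1}^{n+N}\overset{\rm iid}{\sim}P_Y,$$
with $n\ge2$, and we estimate $P$ in $W_1$. For a distribution $Q$ on $\mathcal Y$, let $Q_k$ be the empirical distribution of $k$ draws from it, and set
$$\delta_k(Q)=\mathbb E\,W_1(Q_k,Q).$$

**Definition 2.1 (Local Minimax Risk).** The local minimax risk at $Q$ is
$$\mathfrak R_{n,N}(Q)=\inf_{\widehat P}\ \sup_{P:\ W_1(P_Y,Q)\le40\,\delta_{n+N}(Q)}\ \mathbb E_P\,W_1(\widehat P,P).$$
The estimators in the infimum may depend on $Q$. For $N=\infty$ we set $\delta_\infty=0$, so that $P_Y=Q$ is known.

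The radius is the order of the sampling error in the marginal. No condition is placed on $P_X$ or on the dependence between $X$ and $Y$.

### 2.1 Critic pre-training and distribution matching (CPDM)

For $\kappa\ge1$, let $\Pi_\kappa(Q)$ be the set of joint distributions with $P_Y\le\kappa Q$. The main case is $\kappa=1$, which means $P_Y=Q$. Larger values allow distribution shift.

Let $\mathbb P'$ be the empirical distribution of the first $n'=\lceil n/2\rceil$ pairs. For a finite nonempty class $\mathcal G\subset\mathcal F$, define
$$\mathrm{App}(\mathcal G,Q)=\sup_{f\in\mathcal F}\min_{g\in\mathcal G}Q|f-g|_*,\qquad
\mathrm{Dev}(\mathcal G,Q)=\sup_{P\in\Pi_\kappa(Q)}\mathbb E_P\max_{g\in\mathcal G}|(\mathbb P'-P)g|,$$
and let $\Gamma=\kappa\,\mathrm{App}+\mathrm{Dev}$.

**Theorem 2.1 (Risk Decomposition).** *Fix a distribution $\widehat Q$ on $\mathcal Y$ and a finite class $\mathcal G\subset\mathcal F$. Let*
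$$\widehat P\in\operatorname*{arg\,min}_{\widetilde P\in\Pi_\kappa(\widehat Q)}\ \max_{g\in\mathcal G}|(\widetilde P-\mathbb P')g|.\tag{1}$$
*Then, for every $Q$ and every $P\in\Pi_\kappa(Q)$,*
$$\mathbb E\,W_1(\widehat P,P)\le3\kappa W_1(\widehat Q,Q)+2\Gamma(\mathcal G,\widehat Q).$$
*Moreover, $|\Gamma(\mathcal G,\widehat Q)-\Gamma(\mathcal G,Q)|\le4\kappa W_1(\widehat Q,Q)$.*

The quantity $\Gamma(\mathcal G,\widehat Q)$ involves no observed predictor, so it can be minimized during pre-training.

> **Framework 1: CPDM**
>
> **Require:** $n'$ pairs and an independent estimate $\widehat Q$ of the response law. By default, $\kappa=1$ and $\widehat Q$ is the empirical distribution of the remaining $n+N-n'$ responses.
>
> 1. *Critic pre-training.* Choose a finite $\widehat{\mathcal G}\subset\mathcal F$ that minimizes $\Gamma(\mathcal G,\widehat Q)$ to within $1/n$.
> 2. *Distribution matching.* Return the solution $\widehat P$ of (1) with $\mathcal G=\widehat{\mathcal G}$.

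Both steps have measurable solutions, because $\mathcal F$ is separable and $\Pi_\kappa(\widehat Q)$ is compact. When $N=\infty$ we take $\widehat Q=P_Y$. By Theorem 2.1, every $P\in\Pi_\kappa(Q)$ satisfies
$$\mathbb E\,W_1(\widehat P,P)\le11\kappa\,\mathbb E\,W_1(\widehat Q,Q)+2\inf_{\mathcal G}\Gamma(\mathcal G,Q)+2/n.\tag{2}$$

### 2.2 From joint to conditional generation

The estimate $\widehat P$ yields a conditional generator. For class labels we condition on the label. For general predictors we first partition $\mathcal X$.

**Proposition 2.2 (Conditional Generator).** *Partition $\mathcal X$ into finitely many Borel cells of diameter at most $h$. Let $\iota(x)$ be the cell containing $x$, and give the cells the discrete metric. Let $\widehat P$ estimate the law $P^\iota$ of $(\iota(X),Y)$, and let $\widehat G(x,\eta)\sim\widehat P(\cdot\mid\iota(x))$ with independent noise $\eta$. Then*
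$$W_1(P_{X,\widehat G(X,\eta)},P)\le h+2W_1(\widehat P,P^\iota).$$
*If $x\mapsto P_{Y|X=x}$ is $K$-Lipschitz in $W_1$, then also*
$$\int W_1(P_{\widehat G(x,\eta)},P_{Y|X=x})\,P_X(dx)\le Kh+2W_1(\widehat P,P^\iota).$$

The first loss is the one used by Chong and Feng (2026). For class labels, $h=0$.

## 3 Theoretical Analysis

The response distribution enters the paired-sample term through one function.

**Definition 3.1 (Margin Entropy).** For $t,w\in(0,1]$, let $\mathcal L_t$ be the class of $(1/t)$-Lipschitz functions $\mathcal Y\to[0,1]$. The margin entropy $V(t,w)$ of $Q$ is the logarithm of the smallest size of a set $\mathcal V\subset\mathcal L_t$ such that every $u\in\mathcal L_t$ has some $v\in\mathcal V$ with $Q(u-v)^2\le w$. Define
$$\rho_n(Q)=\sup_{t,w\in(0,1]}\ t\,\min\left\{w,\ \sqrt{\frac{w\,M(t)\,V(t,w)}{n}}\right\}.$$

Members of $\mathcal L_t$ are soft binary classifiers with margin $t$. Thus $V(t,w)$ measures how many such classifiers differ on a fraction $w$ of the responses.

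We abbreviate $\rho=\rho_n(Q)$ and put $L=\log\{eM(6\rho)/\rho\}$. By definition,
$$tw>\rho\quad\Longrightarrow\quad M(t)V(t,w)\le\frac{n\rho^2}{t^2w}.\tag{3}$$
The constants $0$ and $1$ belong to $\mathcal L_t$, so $V(t,w)\ge\log2$ for $w<1/4$. Taking $w=1/5$, first with $t=1$ and then with $t=6\rho$ if $6\rho\le1$, gives
$$\rho\ge\frac1{5\sqrt n},\qquad M(6\rho)\le n,\qquad1\le L\le C\log n.\tag{4}$$

### 3.1 Minimax error analysis

The main technical result is that a small class of critics always suffices.

**Theorem 3.1 (Existence of a Small Critic Class).** *For every $Q$ and $\kappa\ge1$, some finite $\mathcal G\subset\mathcal F$ satisfies $\Gamma(\mathcal G,Q)\le C\kappa L^5\rho_n(Q)$.*

To see the difficulty, suppose there are $M$ classes, so that a critic consists of $M$ functions of $y$. If each is approximated outside a set of mass $w$, the $M$ exceptional sets may cover $\mathcal Y$. The labels may then select a badly approximated function at every $y$.

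For general critics this obstruction is real. Indicators of sets of mass $1/M$ are all close to zero in $L^1(Q)$, yet $M$ of them can describe any balanced partition. For Lipschitz critics, we show that the failure probability can be reduced exponentially, outside one exceptional set shared by all classes (Lemma A.1).

**Theorem 3.2 (Local Minimax Risk).** *For every $\mathcal X$, $\mathcal Y$, $Q$, $n\ge2$ and $0\le N\le\infty$,*
$$c\,\bigl\{\delta_{n+N}(Q)+\rho_n(Q)\bigr\}\ \le\ \mathfrak R_{n,N}(Q)\ \le\ C\,\bigl\{\delta_{n+N}(Q)+L^5\rho_n(Q)\bigr\}.$$
*The upper bound is attained by Framework 1 with its default settings, which do not depend on $Q$.*

The two sample sizes therefore decouple. Paired and unpaired responses count equally toward the first term, and no number of unpaired responses reduces the second. Up to logarithmic factors in the accuracy, the number of pairs needed for accuracy $\varepsilon$ is
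$$\varepsilon^{-2}\sup_{tw>\varepsilon}\ t^2w\,M(t)\,V(t,w).$$
Taking $N=0$ shows that the supervised risk is $\delta_n(Q)+\rho_n(Q)$, up to the same factors. The benefit of unpaired data is thus the gap between $\delta_n(Q)$ and $\rho_n(Q)$.

Combining (2), (4) and Theorem 3.1 also covers shifted unpaired data, a case left open by Chong and Feng (2026).

**Corollary 1 (Pre-trained Generators and Shift).** *Let $\widehat Q$ be the output law of any generator trained independently of the $n'$ pairs. For every $Q$ and every $P$ with $P_Y\le\kappa Q$, Framework 1 with this $\kappa$ satisfies*
$$\mathbb E\,W_1(\widehat P,P)\le C\kappa\,\bigl\{\mathbb E\,W_1(\widehat Q,Q)+L^5\rho_n(Q)\bigr\}.$$

An arbitrary bounded reweighting of the responses costs a constant factor, while a displacement costs an additive term.

### 3.2 Limits of unpaired data

**Theorem 3.3 (Little Gain in Low Dimension).** *Suppose that the support of $Q$ is covered by $2^\Lambda$ balls of radius $1/n$, for an integer $\Lambda\ge1$. Then $\delta_n(Q)\le C\Lambda(\log n)^{5/2}\rho_n(Q)$. Consequently,*
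$$\mathfrak R_{n,0}(Q)\le C\bigl\{\log^5n+\Lambda(\log n)^{5/2}\bigr\}\,\mathfrak R_{n,\infty}(Q).$$

If the support has finite Minkowski dimension, then $\Lambda=O(\log n)$. In that case even exact knowledge of $Q$ cannot improve the polynomial rate. This holds for each individual $Q$, however smooth or clustered it is. Any polynomial gain on such data must rest on an assumption that links $X$ to $Y$.

### 3.3 Benefits of unpaired data

In high dimension, $\Lambda$ is large and the two terms can be far apart. The following condition is sufficient for $\rho_n$ to be small.

**Assumption 3.1 (Critic Realizability).** There is a latent code $Z\in[0,1]^m$, $m\ge1$, jointly distributed with $Y\sim Q$, with the following property. For every 1-Lipschitz $f:\mathcal Y\to\mathbb R$, some $K$-Lipschitz $\bar f:[0,1]^m\to\mathbb R$ satisfies $\mathbb E\{f(Y)-\bar f(Z)\}^2\le\sigma^2$.

**Theorem 3.4 (Latent Rate without Reconstruction).** *Suppose that Assumption 3.1 holds, that $M(t)\le Kt^{-p}$ for $t\le1$, and that $p+m\ge2$. Then*
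$$\rho_n(Q)\le C_{K,m}\,n^{-1/(p+m)}+4\sigma.$$

An autoencoder with a $K$-Lipschitz decoder $D$ satisfies the assumption with $\bar f=f\circ D$ and with $\sigma$ equal to its root mean squared reconstruction error. But $\sigma$ can be much smaller than that error. For example, let $Y$ consist of $Z$ and an independent uniform point on a unit sphere in $\mathbb R^q$. The error of reconstructing $Y$ from $Z$ is of order one, whereas $\sigma=O(q^{-1/2})$ by the Poincaré inequality.

**Remark (Conditional losses).** Suppose $m\ge2$. For $M$ discrete labels, the same proof gives $\rho_n\le C_{K,m}(M/n)^{1/m}+4\sigma$. Applying Proposition 2.2 with $h=n^{-1/(p+m)}$ bounds both of its losses by a constant multiple of $\delta_{n+N}(Q)+(n^{-1/(p+m)}+\sigma)\log^5n$.

For an explicit separation, let $Y=b^{-1/2}(T_1,\dots,T_b)\in\mathbb R^{bs}$ consist of $b$ patches, each in a Euclidean ball of diameter one in $\mathbb R^s$. Let $\mathcal M$ contain all joint laws for which some $Z\in[0,1]^m$ makes the patches conditionally independent, with $z\mapsto P_{Y|Z=z}$ being 1-Lipschitz in $W_1$. The predictor may depend on the patches in any way.

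**Corollary 2 (Exponential Gain).** *Suppose that $M(t)\le Kt^{-p}$ for $t\le1$ and that $p+m\ge2$.*

*(i) For all sufficiently large $N$, Framework 1 satisfies*
$$\sup_{P\in\mathcal M}\mathbb E\,W_1(\widehat P,P)\le C_{K,m}\bigl(n^{-1/(p+m)}+b^{-1/4}\bigr)\log^5n.$$

*(ii) If $N=0$ and $n\le2^{s-2}$, every estimator has worst-case risk at least $1/16$ over $\mathcal M$.*

Take $b=s=\sqrt q$, where $q$ is the ambient dimension, and fix an accuracy below $1/16$. For large $q$, supervised learning needs more than $2^{\sqrt q-2}$ pairs. Semi-supervised learning needs a number of pairs that does not depend on $q$.

Some gains cannot be explained by any compact latent code.

**Proposition 3.5 (Gain without a Bottleneck).** *Let $\mathcal X=\{0,1\}$, and let $Q$ be uniform on $[0,1]^q$ with the maximum norm.*

*(i) For every $\varepsilon>0$, we have $\mathfrak R_{n,\infty}(Q)\le\varepsilon$ once $n\ge C_\varepsilon\log(2q)$.*

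*(ii) Let $\widetilde Y\in[0,1]^q$ be the output of a fixed, possibly randomized, autoencoder applied to $Y$. If $W_1(P_{X,\widetilde Y},P)\le1/8$ for all $P\in\Pi_1(Q)$, then the mutual information satisfies $I(Y;\widetilde Y)\ge q/32$.*

Here a frozen autoencoder that serves every task must retain order $q$ bits of each response, although order $\log q$ pairs suffice for any one task.

## 4 Discussions

We have characterized the value of unpaired responses for each response distribution. Under arbitrary dependence, they replace the cost of covering the responses by the cost of covering their large-margin classifiers. These costs nearly agree in low dimension and can differ exponentially in high dimension.

Several limitations remain. We do not know whether the factor $L^5$ can be removed, and we make no claim that critic pre-training is computationally efficient. The term $\delta_{n+N}(Q)$ can require exponentially many responses, although they need not be paired. Our lower bounds concern the joint distribution, and for the two losses in Proposition 2.2 we prove only upper bounds. Finally, exchanging $X$ and $Y$ in Theorem 3.2 gives the value of unpaired predictors alone, but the case where both kinds of unpaired data are available remains open.

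## References

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* 211. arXiv:1309.3315.

Awerbuch, B. (1985). Complexity of network synchronization. *J. ACM* 32.

Ben-David, S., Lu, T., and Pál, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT*.

Benedek, G. M. and Itai, A. (1991). Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* 86.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chong, K. Y. and Feng, L. (2026). Semi-supervised generative learning via latent space distribution matching. arXiv:2603.04223.

Dorfman, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.* 14.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

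Feldman, V., McMillan, A., Sivakumar, S., and Talwar, K. (2024). Instance-optimal private density estimation in the Wasserstein distance. *NeurIPS*.

Golovnev, A., Pál, D., and Szörényi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.

Gromov, M. (1999). *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser.

Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* 105.

Hu, L., Peale, C., and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*. arXiv:2203.04536.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* 17.

Liu, C., Jiao, Y., and Huang, J. (2026). Semi-supervised conditional generative learning through stochastic interpolation and sufficient representations. arXiv:2607.16725.

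Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15.

Park, S., Moon, K.-S., and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning* 5.

Su, J., Gao, Y., Zhou, Y., and Huang, J. (2026). Semi-supervised conditional diffusion via label augmentation. arXiv:2607.16685.

Tang, R. and Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

von Luxburg, U. and Bousquet, O. (2004). Distance-based classification with Lipschitz functions. *J. Mach. Learn. Res.* 5.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

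---

# Supplementary Material

Section A contains the proofs. Section B lists the known results that they use.

## A Proofs of Main Results

### A.1 Proof of Theorem 2.1

Put $\Delta=W_1(\widehat Q,Q)$. Draw $(X,Y)\sim P$, and obtain $Y^\circ$ from $Y$ through the kernel of an optimal coupling of $Q$ and $\widehat Q$. Since $P_Y\le\kappa Q$, the law $P^\circ$ of $(X,Y^\circ)$ belongs to $\Pi_\kappa(\widehat Q)$, and $\mathbb E\,d(Y,Y^\circ)\le\kappa\Delta$.

Applying the kernel to each observation couples the two empirical distributions at expected cost at most $\kappa\Delta$. By symmetry, $\mathrm{Dev}$ changes by at most $2\kappa\Delta$ when $Q$ is replaced by $\widehat Q$. Each $|f-g|_*$ is 2-Lipschitz, so $\mathrm{App}$ changes by at most $2\Delta$. This proves the second assertion.

Both $\widehat P$ and $P^\circ$ are feasible in (1). Approximating each $f\in\mathcal F$ by its best $g\in\mathcal G$ gives
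$$W_1(\widehat P,P^\circ)\le2\kappa\,\mathrm{App}(\mathcal G,\widehat Q)+2\max_{g\in\mathcal G}|(\mathbb P'-P^\circ)g|.$$
By the coupling, the maximum has expectation at most $\mathrm{Dev}(\mathcal G,\widehat Q)+\kappa\Delta$. Adding $W_1(P^\circ,P)\le\kappa\Delta$ completes the proof. ∎

### A.2 Proof of Proposition 2.2

Let $p_i,\widehat p_i$ be the cell probabilities, and let $P_i,\widehat P_i$ be the conditional response laws, chosen arbitrarily on null cells. Choose 1-Lipschitz $f_i:\mathcal Y\to[0,1]$ attaining $W_1(P_i,\widehat P_i)$. Both $f(i,y)=f_i(y)$ and $i\mapsto\widehat P_if_i$ are 1-Lipschitz. Hence
$$\sum_ip_iW_1(P_i,\widehat P_i)=(P^\iota-\widehat P)f+\sum_i(\widehat p_i-p_i)\widehat P_if_i\le2W_1(\widehat P,P^\iota).$$
For the first bound, couple the responses optimally within each cell. The predictors then differ by at most $h$. For the second, convexity gives $W_1(P_{Y|X=x},P_{\iota(x)})\le Kh$ for $P_X$-almost every $x$. ∎

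### A.3 Lemma A.1

We say that a set $R\subset\mathcal Y$ *errs for $F$ at $y$ with margin $s$* if either $F(y)>s$ and $y\notin R$, or $F(y)<-s$ and $y\in R$.

**Lemma A.1 (Margin Boosting).** *Let $\mu,w\in(0,1]$, and let $J\ge1$ be an integer. Let $F$ be a random 1-Lipschitz function on $\mathcal Y$, drawn from a finite family. There exist a random Borel set $R$, jointly distributed with $F$, and a nonrandom Borel set $\mathcal B$ such that:*

- *$R$ takes at most $\exp\{64J^2V(\mu,w)\}$ values;*
- *$Q(\mathcal B)\le2^{17}Jw$;*
- *for every $y\notin\mathcal B$, the set $R$ errs for $F$ at $y$ with margin $3J\mu$ with probability at most $2^{-J}$.*

The proof corrects errors in rounds, as in boosting (Schapire, 1990), and it locates rare errors by pooling, as in group testing (Dorfman, 1943). The exchange of additive margin for geometric decay is modelled on Gromov and Milman (1983).

**Proof.** We say that a set $S$ *misreports* a set $A$ at $y$ if either $y\in A\setminus S$, or $y\in S$ and $d(y,A)\ge\mu$. The function
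$$u_A=(1-d(\cdot,A)/\mu)_+$$
belongs to $\mathcal L_\mu$. Take its approximant $v$ from Definition 3.1 and set $S(A)=\{v>1/2\}$. Then $S(A)$ ranges over a fixed family $\mathcal S$ of at most $e^{V(\mu,w)}$ sets, and it misreports $A$ on a set of $Q$-mass at most $4w$.

*Step 1: Pooling.* Let $\pi\in[2^{-J},1]$. Let $A$ be a random Borel set with finitely many values, and suppose that $\Pr\{d(y,A)<\mu\}\le\pi$ for all $y$ outside a set $\mathcal B_0$. We construct a majority vote $T$ of $32J$ members of $\mathcal S$, and a nonrandom set $\mathcal B_1$ with $Q(\mathcal B_1)\le2^{16}w$, such that
$$\Pr\{T\text{ misreports }A\text{ at }y\}\le\pi/4\qquad\text{for all }y\notin\mathcal B_0\cup\mathcal B_1.\tag{5}$$

Put $k=\lceil1/(8\pi)\rceil$, and let $U$ be the union of $A$ with $k-1$ independent copies of it. Let $\xi(y)$ be the indicator that $S(U)$ misreports $U$ at $y$. Since $\int\mathbb E\xi\,dQ\le4w$, the set $\mathcal B_1=\{y:\mathbb E\xi(y)>2^{-14}\}$ has mass at most $2^{16}w$.

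Fix $y\notin\mathcal B_0\cup\mathcal B_1$, and let $\zeta=\mathbb E\{\xi(y)\mid A\}$. The variable $\xi(y)$ is a symmetric function of $k$ independent, identically distributed sets. Its $k$ centered conditional expectations given the individual sets are projections onto orthogonal subspaces, and they have equal variance. Bessel's inequality gives $\operatorname{Var}\zeta\le2^{-14}/k$. By Chebyshev's inequality,
$$\Pr(\zeta>1/8)\le16^2\cdot2^{-14}/k\le\pi/8.$$

Now condition on a value of $A$ with $\zeta\le1/8$. If $S(U)$ misreports $A$ at $y$, then either $\xi(y)=1$ or one of the other copies is at distance less than $\mu$ from $y$. This has conditional probability at most $1/8+(k-1)\pi\le1/4$.

Repeat the construction $32J$ times with the same $A$ and fresh copies. Let $T$ consist of the points that lie in at least half of the resulting sets. By Hoeffding's inequality, $T$ misreports $A$ at $y$ with conditional probability at most $e^{-4J}\le\pi/8$. This proves (5).

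*Step 2: Making neighborhoods of errors rare.* Let $R$ be a random Borel set with finitely many values. Suppose that it errs with margin $s\ge0$ with probability at most $\pi$ at each $y\notin\mathcal B_0$. Define
$$a(y,r)=\Pr\{F(y)>r\mid R\},\qquad b(y,r)=\Pr\{F(y)<-r\mid R\}.$$
The conditional error probability of $R$ at $y$ equals either $a(y,s)$ or $b(y,s)$. Therefore $\mathbb E\min\{a(y,s),b(y,s)\}\le\pi$ for $y\notin\mathcal B_0$. Set
$$R^\circ=\{y:a(y,s+\mu)\ge b(y,s+\mu)\},$$
$$A^+=\{F>s+3\mu\}\setminus R^\circ,\qquad A^-=\{F<-s-3\mu\}\cap R^\circ.$$
Note that $R^\circ$ is a function of $R$.

Suppose that $d(y,y')<\mu$ for some $y'\in A^+$. The Lipschitz property gives $F(y)>s+2\mu$ and
$$a(y,s+2\mu)\le a(y',s+\mu)\le b(y',s+\mu)\le b(y,s).$$
It follows that
$$\Pr\{d(y,A^+)<\mu\mid R\}\le a(y,s+2\mu)\,\mathbf 1\{a(y,s+2\mu)\le b(y,s)\}\le\min\{a(y,s),b(y,s)\}.$$
Exchanging $a$ and $b$ gives the same bound for $A^-$. Thus both $A^+$ and $A^-$ satisfy the hypothesis of Step 1.

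*Step 3: Iteration.* Let $T^\pm$ be the sets that Step 1 produces for $A^\pm$, and put
$$R'=(R^\circ\cup T^+)\setminus T^-.$$
Consider a point $y$ at which $T^+$ does not misreport $A^+$ and $T^-$ does not misreport $A^-$.

- If $F(y)>s+3\mu$, then $y\in R^\circ\cup T^+$. Also $d(y,A^-)\ge\mu$, so $y\notin T^-$. Hence $y\in R'$.
- If $F(y)<-s-3\mu$, then $d(y,A^+)\ge\mu$, so $y\notin T^+$. Also $y\in R^\circ$ implies $y\in T^-$. Hence $y\notin R'$.

By (5), $R'$ errs with margin $s+3\mu$ with probability at most $\pi/2$, outside $\mathcal B_0$ and an additional set of mass at most $2^{17}w$. Moreover, $R'$ is determined by $R$ and $64J$ members of $\mathcal S$. Start from $R=\mathcal B_0=\emptyset$, $s=0$ and $\pi=1$, and iterate $J$ times. ∎

### A.4 Lemma A.2

**Lemma A.2 (Simultaneous Approximation).** *Let $t,w\in(0,1]$, and let $J$ be an integer with $2^J\ge136M(t/32)/w$. Let $\mathcal H$ be a nonempty class of 2-Lipschitz functions $\mathcal X\times\mathcal Y\to[-t,t]$. There is a subset $\mathcal H'\subset\mathcal H$ with*
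$$\log|\mathcal H'|\le CJ^2M(t/32)\,V\!\left(\frac t{48J},\frac w{2^{18}J}\right)$$
*such that every $u\in\mathcal H$ has some $u'\in\mathcal H'$ with $Q\{|u-u'|_*>t/2\}\le w$.*

**Proof.** Call a finite subset of $\mathcal H$ separated if $Q\{|u-u'|_*>t/2\}>w$ for all of its distinct members $u,u'$. It suffices to bound the size of every separated subset, since a largest one then serves as $\mathcal H'$. Fix a separated subset.

Take a $(t/32)$-net $\{x_i\}$ of $\mathcal X$ with $M(t/32)$ points, and the 17 thresholds $\theta\in(t/8)\mathbb Z\cap[-t,t]$. There are $K=17M(t/32)$ pairs $(i,\theta)$. Let
$$F_{u,i,\theta}=\{u(x_i,\cdot)-\theta\}/2,$$
with $(u,i,\theta)$ drawn uniformly. Apply Lemma A.1 with $\mu=t/(48J)$ and mass parameter $w/(2^{18}J)$. The resulting margin is $t/16$, and $Q(\mathcal B)\le w/2$.

For each triple, draw $R_{u,i,\theta}$ from the conditional law of $R$ given $F=F_{u,i,\theta}$. Let $\mathcal E(u)$ be the set of $y\notin\mathcal B$ at which $R_{u,i,\theta}$ errs for $F_{u,i,\theta}$ for some $(i,\theta)$. The average of $Q(\mathcal E(u))$ over $u$ has expectation at most $K2^{-J}\le w/8$. Fix a realization in which this average is at most $w/8$. At least half of the functions $u$ then satisfy $Q(\mathcal E(u))\le w/4$. Call them good.

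Suppose that distinct good functions $u,u'$ have the same array $(R_{u,i,\theta})_{i,\theta}$. If $|u-u'|_*(y)>t/2$, then $|u(x_i,y)-u'(x_i,y)|>3t/8$ for some $i$. Choose $\theta$ within $t/16$ of the midpoint of these two values. One of $F_{u,i,\theta}(y)$ and $F_{u',i,\theta}(y)$ exceeds $t/16$, and the other is below $-t/16$. Their common set errs for one of them, so $y\in\mathcal B\cup\mathcal E(u)\cup\mathcal E(u')$. This union has mass at most $w$, which contradicts separation.

Good functions therefore have distinct arrays. Writing $V$ for the entropy in the statement, the separated subset has at most $2\exp(64KJ^2V)$ members. The factor 2 is absorbed because $V\ge\log2$. ∎

### A.5 Proof of Theorem 3.1

We use chaining with truncation, in the spirit of Ossiander (1987). For $f,g\in\mathcal F$ and $t>0$, let $\operatorname{clip}(f;g,t)$ be the pointwise median of $g-t$, $f$ and $g+t$. This function is 1-Lipschitz and lies between $f$ and $g$, so it belongs to $\mathcal F$.

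For $T>0$, let $\phi_T(z)=\min\{z^2/T,z\}$. This is increasing in $z\ge0$ and nonincreasing in $T$, and
$$\phi_T(2z)\le4\phi_T(z),\qquad(z-T)_+\le\phi_T(z),\qquad\min\{z,T\}^2\le T\phi_T(z).\tag{6}$$

Put $\eta=C_0L^{5/2}\rho$ and $\varepsilon=L\eta$, where $C_0$ is a large universal constant. If $\varepsilon>1$, the class $\mathcal G=\{0\}$ suffices. Assume therefore that $\varepsilon\le1$.

*Step 1: Nets.* We claim that for every $T>0$ there is $\mathcal N_T\subset\mathcal F$ with
$$\log|\mathcal N_T|\le n\varepsilon/T,\qquad\sup_{f\in\mathcal F}\min_{g\in\mathcal N_T}Q\phi_T(|f-g|_*)\le C\varepsilon.\tag{7}$$

Let $t_i=2^{-i}$, and let $I$ be the first index $i\ge0$ with $\phi_T(t_i)\le\eta$. Then $I\le CL$. For $i<I$, put $w_i=\eta/\phi_T(t_i)<1$. These satisfy
$$t_iw_i\ge\eta,\qquad t_i^2w_i\ge\eta T.$$
In particular, $t_i/32\ge6\rho$ and $w_i\ge\rho$. So Lemma A.2 applies at $(t_i,w_i)$ with $J=\lceil8L\rceil$.

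The arguments $t'=t_i/(48J)$ and $w'=w_i/(2^{18}J)$ satisfy $t'w'\ge\eta/(CL^2)>\rho$ when $C_0$ is large. Since $M(t_i/32)\le M(t')$, inequality (3) bounds the logarithmic size in Lemma A.2 by
$$CJ^2\,\frac{n\rho^2}{t'^2w'}\le\frac{CL^5n\rho^2}{\eta T}=\frac{Cn\eta}{C_0^2T}.\tag{8}$$

Given $f\in\mathcal F$, start from $f_0=f$ and $g_0=0$. Suppose that $f_i,g_i\in\mathcal F$ satisfy $|f_i-g_i|\le t_i$. Apply Lemma A.2 to the class $\{h-g_i:h\in\mathcal F,\ |h-g_i|\le t_i\}$. This gives $g_{i+1}\in\mathcal F$ within $t_i$ of $g_i$, taken from a list that depends only on $(i,g_i)$, such that
$$B_i=\{|f_i-g_{i+1}|_*>t_{i+1}\}\quad\text{satisfies}\quad Q(B_i)\le w_i.$$
Set $f_{i+1}=\operatorname{clip}(f_i;g_{i+1},t_{i+1})$. Then $|f_{i+1}-g_{i+1}|\le t_{i+1}$ and $|f_{i+1}-f_i|_*\le2t_i\mathbf 1_{B_i}$.

Let $\mathcal N_T$ be the set of all possible $g_I$. Summing (8) over $i<I$ gives the size bound in (7) when $C_0$ is large. Furthermore,
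$$|f-g_I|_*\le t_I+\sum_{i<I}2t_i\mathbf 1_{B_i}.$$
If $i$ is the first index with $y\in B_i$, the right side is at most $4t_i$ at $y$. Therefore
$$Q\phi_T(|f-g_I|_*)\le\phi_T(t_I)+16\sum_{i<I}w_i\phi_T(t_i)\le(16I+1)\eta\le C\varepsilon,$$
which proves (7).

*Step 2: The critic class.* We now reuse the symbols $f_j,g_j$ for a new sequence. Let $T_j=2^{-j}/\varepsilon$, and let $j^*$ be the first index $j\ge0$ with $T_j\le\varepsilon$. Then $j^*\le CL$.

For $f\in\mathcal F$ and $1\le j\le j^*$, let $f_j\in\mathcal N_{T_j}$ be its approximant in (7). Put $f_0=0$, which satisfies the same error bound because $\phi_{T_0}(1)\le\varepsilon$. Define
$$g_0=0,\qquad g_{j+1}=\operatorname{clip}(f_{j+1};g_j,T_j).$$
Let $\mathcal G$ be the finite set of all resulting functions $g_{j^*}$.

*Step 3: Bounding App.* Put $\Delta_j=|f_{j+1}-f_j|_*$ and $e_j=|f_j-g_j|_*$. By (6) and (7), $Q\phi_{T_j}(\Delta_j)\le C\varepsilon$. Also,
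$$e_{j+1}\le(e_j+\Delta_j-T_j)_+\le e_j+\phi_{T_j}(\Delta_j).$$
Hence $Qe_j\le CL\varepsilon$ for all $j\le j^*$, and
$$Q|f-g_{j^*}|_*\le T_{j^*}+Q\phi_{T_{j^*}}(|f-f_{j^*}|_*)+Qe_{j^*}\le CL\varepsilon.$$

*Step 4: Bounding Dev.* The increment $g_{j+1}-g_j$ is bounded in absolute value by $\min\{T_j,e_j+\Delta_j\}$. By (6), its square is at most $2T_je_j+2T_j\phi_{T_j}(\Delta_j)$. Its second moment under any $P\in\Pi_\kappa(Q)$ is therefore at most $C\kappa LT_j\varepsilon$.

The increment is determined by $f_1,\dots,f_{j+1}$, so there are at most $\exp(4n\varepsilon/T_j)$ possibilities for it. By (4), $n\varepsilon/T_j\ge n\varepsilon^2\ge1$. Since $n'\ge n/2$, Lemma B.1 bounds the expected maximal deviation at level $j$ by $C\sqrt{\kappa L}\,\varepsilon$.

Summing over $j<j^*$ and adding Step 3 gives $\Gamma(\mathcal G,Q)\le C\kappa L^{3/2}\varepsilon\le C\kappa L^5\rho$. ∎

### A.6 Proof of Theorem 3.2

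Write $k=n+N$ and $\delta=\delta_k(Q)$.

**Upper bound.** For $N=\infty$, use (2), (4) and Theorem 3.1 with $\widehat Q=Q$. Otherwise, suppose that $W_1(P_Y,Q)\le40\delta$. The estimate $\widehat Q$ uses $k'=k-n'\ge k/3$ responses. By Jensen's inequality, $j\delta_j(Q)$ is nondecreasing in $j$, so $\delta_{k'}(Q)\le3\delta$. Coupling samples from $P_Y$ and $Q$ gives
$$\mathbb E\,W_1(\widehat Q,P_Y)\le3\delta+80\delta.$$
Theorems 2.1 and 3.1 give $\inf_{\mathcal G}\Gamma(\mathcal G,P_Y)\le CL^5\rho+160\delta$. Now apply (2) with $P_Y$ in place of $Q$, and use (4) to absorb $2/n$.

**Lower bound by $\rho$.** Fix $t,w$ with $V=V(t,w)>0$, and write $\|\cdot\|$ for the norm of $L^2(Q)$. We first pass from global to local entropy, as in Yang and Barron (1999).

Let $K(r)$ be the largest size of a subset of $\mathcal L_t$ that has pairwise distances greater than $r$ and lies within $2r$ of some member of $\mathcal L_t$. The covering number at radius $r$ is at most $K(r)$ times that at radius $2r$. Hence $V\le\sum_{j\ge0}\log K(2^j\sqrt w)$, and for some $j$ the summand is at least $\frac34\,4^{-j}V$. We obtain $r\ge\sqrt w$, an integer $K\ge2$, and functions $u_0,u_1,\dots,u_K\in\mathcal L_t$ such that, for distinct $i,i'\ge1$,
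$$\|u_i-u_0\|\le2r,\qquad\|u_i-u_{i'}\|>r,\qquad r^2\log K\ge\tfrac34wV.$$

Let $B=\lfloor M(t)/2\rfloor\ge M(t)/3$, and choose $2B$ points $x_b^\pm$ with pairwise distances at least $t$. Put
$$\tau=\min\Bigl\{1,\sqrt{B\log K/(16nr^2)}\Bigr\}.$$
For $a\in\{1,\dots,K\}^B$, define
$$P_a(\{x_b^\pm\}\times dy)=\frac{1\pm\tau(u_{a_b}-u_0)(y)}{2B}\,Q(dy).$$
Every $P_a$ has response marginal $Q$, so the unpaired data carry no information about $a$.

For two indices $a,a'$, consider $f(x_b^\pm,y)=\pm\frac t2(u_{a_b}-u_{a'_b})(y)$. It is 1-Lipschitz in $y$ and bounded by $t/2$, so it is 1-Lipschitz on its domain. Testing against it gives
$$W_1(P_a,P_{a'})\ge\frac{t\tau r^2}{2B}\,\#\{b:a_b\ne a'_b\}.\tag{9}$$

Draw $a$ uniformly. Let $P_0$ be the product of $Q$ and the uniform law on the $2B$ points. Then $\mathrm{KL}(P_a\|P_0)\le\chi^2(P_a\|P_0)\le4\tau^2r^2$. The coordinates of $a$ are independent, so
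$$\sum_bI(a_b;\text{data})\le I(a;\text{data})\le4n\tau^2r^2\le\tfrac14B\log K.$$

Given any $\widehat P$, let $\widehat a$ minimize $W_1(\widehat P,P_{\widehat a})$, and let $\bar p$ be the average of $\Pr(\widehat a_b\ne a_b)$ over $b$. Fano's inequality and concavity of the binary entropy $\mathsf h$ give
$$(1-\bar p)\log K-\mathsf h(\bar p)\le\tfrac14\log K.$$
Since $\mathsf h(1/8)<\frac58\log2$, this forces $\bar p>1/8$. By (9) and the triangle inequality, the average risk is at least
$$\frac{t\tau r^2}{32}\ge\frac t{256}\min\Bigl\{w,\sqrt{wM(t)V/n}\Bigr\}.$$
Thus $\mathfrak R_{n,N}(Q)\ge\rho/256$.

**Lower bound by $\delta$.** We may assume $N<\infty$ and $\delta\ge k^{-1/2}$, since otherwise $\delta\le5\rho$ by (4). Let $X$ be constant, and let the true response law $Q'$ be the empirical distribution of $2k$ independent atoms drawn from $Q$. The data reveal the atoms at $k$ uniformly sampled indices.

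Choose a set of exactly $k$ indices containing the sampled ones, and redraw the other $k$ atoms to obtain $Q''$. Then $(\text{data},Q')$ and $(\text{data},Q'')$ have the same law.

The variable $\Delta=W_1(Q',Q'')$ is distributed as half the distance between two independent copies of $Q_k$. Hence $\delta/2\le\mathbb E\Delta\le\delta$. By Lemma B.2, $\operatorname{Var}\Delta\le1/(4k)$, so $\mathbb E\Delta^2\le5\delta^2/4$.

Let $\Omega$ be the event that both $Q'$ and $Q''$ lie within $40\delta$ of $Q$. By convexity $\delta_{2k}(Q)\le\delta$, so Markov's inequality gives $\Pr(\Omega^c)\le1/20$. By Cauchy–Schwarz, $\mathbb E\Delta\mathbf 1_{\Omega^c}\le\delta/4$. For any estimator, therefore,
$$\delta/4\le\mathbb E\Delta\mathbf 1_\Omega\le2\,\mathbb E\bigl[W_1(\widehat P_Y,Q')\,\mathbf 1\{W_1(Q',Q)\le40\delta\}\bigr].$$
It follows that $\mathfrak R_{n,N}(Q)\ge\delta/8$. ∎

### A.7 Proof of Theorem 3.3

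Fix the centers of the given cover. All balls below are closed and are centered at these points. For $t\in[1/n,1]$, put $\mu=t/(\Lambda+1)$.

*Step 1: Finding a heavy ball.* Let $G$ be a Borel set with $Q(G)\ge w>0$. Let $\eta$ be the largest mass of the intersection of $G$ with a ball of radius $2t$. We claim that
$$\eta\ge\frac{Q(G)}{16V(\mu,w/32)}.\tag{10}$$

We use the ball-growing method of Awerbuch (1985). Let $\nu$ be the restriction of $Q$ to the part of $G$ not yet deleted. While $\nu\ne0$, choose a center $y$ with $\nu(B(y,t))\ge2^{-\Lambda}\nu(\mathcal Y)$. Some radius $r\in\{t,t+\mu,\dots,t+\Lambda\mu\}$ then satisfies $\nu(B(y,r+\mu))\le2\nu(B(y,r))$. Keep the undeleted part of $G\cap B(y,r)$ as a cluster, and delete $B(y,r+\mu)$.

No center is used twice, so the process ends. The clusters are at least $\mu$ apart. They have masses $\gamma_i\le\eta$, with total $\gamma\ge Q(G)/2$.

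Every binary labeling $\omega$ of the clusters is realized by a member of $\mathcal L_\mu$, namely the function $u_A$ of Section A.3, where $A$ is the union of the clusters labeled 1. If two labelings share an approximant at level $w/32$, then
$$\sum_i\gamma_i\mathbf 1\{\omega_i\ne\omega'_i\}\le w/8\le\gamma/4.$$
For fixed $\omega'$, Hoeffding's inequality shows that at most a fraction $\exp\{-\gamma/(8\eta)\}$ of the labelings $\omega$ satisfy this. Hence $V(\mu,w/32)\ge\gamma/(8\eta)$, which proves (10).

Order the centers greedily, each time choosing one whose ball of radius $2t$ covers the most remaining mass. By (10), for every $w\in(0,1]$, the first
$$k_t(w)=\lceil16V(\mu,w/32)\log(1/w)\rceil$$
balls leave mass at most $w$ uncovered.

*Step 2: Multiscale bound.* This step follows Dudley (1969) and Weed and Bach (2019). Let $t_j=4^{-j}$ for $0\le j\le j^*$, where $1/n\le t_{j^*}<4/n$. For $y$ in the support, set $\pi_{j^*+1}(y)=y$. Let $\pi_j(y)$ be the first center, in the order for scale $t_j$, that is within $3t_j$ of $\pi_{j+1}(y)$.

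Then $d(y,\pi_{j+1}(y))\le t_j$. So if $y$ is within $2t_j$ of one of the first $k$ centers, $\pi_j(y)$ is among the first $k$ centers. The map $\pi_0$ is constant, and $\pi_{j-1}$ is a function of $\pi_j$. Telescoping a 1-Lipschitz function along these maps gives
$$\delta_n(Q)\le\frac{24}n+\sum_{j=1}^{j^*}12t_j\sum_z\mathbb E\,|(Q_n-Q)\{\pi_j=z\}|,\tag{11}$$
where $z$ runs over the centers.

Fix $j$, and write $t=t_j$ and $w_l=2^{-l}$. Let $l^*$ be the largest $l\ge0$ with $\mu w_l/32>\rho$, or zero if there is none. Then $l^*\le C\log n$ and $w_{l^*}\le64\rho/\mu$.

For $1\le l\le l^*$, the centers with rank in $(k_t(w_{l-1}),k_t(w_l)]$ receive mass at most $w_{l-1}$. By Cauchy–Schwarz and (3), their contribution to the inner sum of (11) is at most
$$\sqrt{k_t(w_l)\,w_{l-1}/n}\le C\sqrt{\log n}\;\rho/\mu.$$
The remaining centers contribute at most $2w_{l^*}$. Level $j$ therefore contributes at most $C\Lambda(\log n)^{3/2}\rho$ to (11). Summing over $j$ proves the first assertion. The second follows from Theorem 3.2. ∎

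### A.8 Proof of Theorem 3.4

Fix $t,w$, and put $r=t\sqrt w$, so that $tw\le r\le t$. If $r\le4\sigma$, the corresponding term in $\rho_n$ is at most $4\sigma$.

Suppose that $r>4\sigma$. For $u\in\mathcal L_t$, apply Assumption 3.1 to $f=tu$, and truncate $\bar f$ to $[0,1]$. By Lemma B.3, the resulting functions $\bar f$ have a uniform $(r/4)$-net of logarithmic size at most $C_{K,m}r^{-m}$. If $u$ and $u'$ are assigned to the same net point, then
$$\|tu-tu'\|_{L^2(Q)}\le2(\sigma+r/4)\le r.$$
Hence $V(t,w)\le C_{K,m}r^{-m}$. Since $M(t)\le Kr^{-p}$, the term in $\rho_n$ is at most
$$\min\bigl\{r,\ C_{K,m}\,r^{1-(p+m)/2}n^{-1/2}\bigr\}\le C_{K,m}\,n^{-1/(p+m)}.\qquad∎$$

### A.9 Proof of Corollary 2

(i) Let $f$ be 1-Lipschitz. Then $\bar f(z)=\mathbb E\{f(Y)\mid Z=z\}$ is 1-Lipschitz. Let $H(y,y')$ be the fraction of patches on which $y$ and $y'$ differ, and put $\lambda=b^{1/4}$. Since
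$$\|y-y'\|_2\le\sqrt{H(y,y')}\le\lambda H(y,y')/2+1/(2\lambda),$$
the function $\widetilde f(y)=\inf_{y'}\{f(y')+\lambda H(y,y')/2\}$ is within $1/(2\lambda)$ of $f$.

Changing one patch changes $\widetilde f$ by at most $\lambda/(2b)$. By Lemma B.2, the standard deviation of $f(Y)$ given $Z$ is at most $1/(2\lambda)+\lambda/(2\sqrt b)=b^{-1/4}$. So Assumption 3.1 holds with $\sigma=b^{-1/4}$. By compactness, $\delta_k(Q)\to0$ uniformly in $Q$. The claim now follows from Theorems 3.2 and 3.4.

(ii) By a volume comparison, the patch ball contains $2^s$ points with pairwise distances at least $1/4$. Index them as $z_{i,\pm}$ with $i\le2^{s-1}$, and draw independent uniform signs $\omega_{ji}$. Let $X$ and $Z$ be constant. Given the signs, let the patches be independent, with $T_j$ uniform on $\{z_{i,\omega_{ji}}\}_i$. This law $P$ belongs to $\mathcal M$.

Let $U_j$ be the set of indices not observed in patch $j$. It contains at least half of all indices. Put $\psi_z(v)=(1/8-\|v-z\|_2)_+$. For $y=b^{-1/2}(v_1,\dots,v_b)$, define
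$$f(y)=\frac1b\sum_{j=1}^b\sum_{i\in U_j}\omega_{ji}\,\{\psi_{z_{i,+}}(v_j)-\psi_{z_{i,-}}(v_j)\}.$$
The bumps are nonzero on disjoint sets, so $f$ is 1-Lipschitz by Cauchy–Schwarz. Also $Pf\ge1/16$. Given the data, the unobserved signs are uniform, so $\mathbb E\,\widehat Pf=0$ for every estimator. Hence $\mathbb E\,W_1(\widehat P,P)\ge1/16$. ∎

### A.10 Proof of Proposition 3.5

(i) Apply Lemma B.4 to $f(0,\cdot)$ and $f(1,\cdot)$. Each approximant is 1-Lipschitz, is bounded by one, and depends on one of at most $(q+1)^{k_\varepsilon}$ sets of at most $k_\varepsilon$ coordinates. Discretize the approximants using Lemma B.3, and keep one member of $\mathcal F$ from each resulting cell. This gives a class $\mathcal G$ with
$$\mathrm{App}(\mathcal G,Q)\le C\varepsilon,\qquad\log|\mathcal G|\le C_\varepsilon\log(2q).$$
Apply Lemma B.1 and Theorem 2.1 with $\widehat Q=Q$, and rescale $\varepsilon$.

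(ii) Consider the label $X^{(j)}=\mathbf 1\{Y_j>1/2\}$, where $Y_j$ now denotes the $j$th coordinate. The critic $(x-\frac12)(y_j-\frac12)$ is $\frac12$-Lipschitz and has mean $1/8$. The hypothesis therefore gives
$$\mathbb E\,(X^{(j)}-\tfrac12)(\widetilde Y_j-\tfrac12)\ge1/16.$$
So the two conditional laws of $\widetilde Y$ given $X^{(j)}$ are at total variation distance at least $1/4$. Pinsker's inequality gives $I(X^{(j)};\widetilde Y)\ge1/32$. The $X^{(j)}$ are independent functions of $Y$, so $I(Y;\widetilde Y)\ge\sum_jI(X^{(j)};\widetilde Y)\ge q/32$. ∎

## B Supporting Results

**Lemma B.1 (Bernstein's maximal inequality; Boucheron et al., 2013, Chapter 2).** *Suppose that $h_1,\dots,h_A$ satisfy $|h_a|\le T$ and $Ph_a^2\le v$. Let $\mathbb P_k$ be the empirical distribution of $k$ independent draws from $P$. Then*
$$\mathbb E\max_a|(\mathbb P_k-P)h_a|\le C\left\{\sqrt{\frac{v\log(2A)}k}+\frac{T\log(2A)}k\right\}.$$

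**Lemma B.2 (Efron–Stein inequality; Boucheron et al., 2013, Chapter 3).** *If a function of $k$ independent variables changes by at most $\beta$ when any one variable changes, then its variance is at most $k\beta^2/2$.*

**Lemma B.3 (Kolmogorov and Tikhomirov, 1961).** *For $r\in(0,1]$, the $K$-Lipschitz functions $[0,1]^m\to[-1,1]$ have a uniform $r$-net of logarithmic size at most $C_{K,m}r^{-m}$.*

**Lemma B.4 (Austin, 2016, Theorem 1.1).** *For every $\varepsilon>0$ there is an integer $k_\varepsilon$ such that the following holds for all $q$. Under the uniform law on $[0,1]^q$, every function that is 1-Lipschitz for the maximum norm is within $\varepsilon$ in $L^1$ of its conditional expectation given some set of at most $k_\varepsilon$ coordinates.*
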